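# Limits on Learning Recursive Relations from Small Random Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

CRUSTACEAN outputs all least general singly recursive programs that fit its examples. It performs well on a few random examples containing short lists, but its running time grows exponentially with the number of positive examples. We study whether this cost can be avoided for random lists over a fixed alphabet of $q$ letters, with uniformly distributed lengths of at most $n$.

Our first result is unconditional. Draw $p$ positive examples of *member*, where $p\to\infty$ and $p\le n^{1-\varepsilon}$, and put $\lambda=\log_q(n/p)$. With high probability there are $q^{(1+o(1))\lambda\min(p,2\lambda)}$ least general programs, whichever negative examples are supplied.

Our second result applies to learners that need only predict. For a class of unary programs that recurse as *member* does, $O(\log n)$ positive examples suffice in quasi-polynomial time and $O(n\log n)$ suffice in polynomial time. Assuming the partite hypergraph planted clique conjecture, no polynomial-time learner beats chance by a constant with $n^{1-\varepsilon}$ positive examples. For $O(\log n)$ examples, the ordinary planted clique conjecture at edge density $1/q$ gives the same conclusion.

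## 1 MOTIVATION

This paper examines how far the results of Aha, Lapointe, Ling, and Matwin (1994) can be improved. Their algorithm CRUSTACEAN induces a base clause and a recursive clause from examples alone. Earlier systems needed more. LOPSTER (Lapointe & Matwin, 1992) needs the base clause or two examples on one resolution chain, and FORCE2 (Cohen, 1993) needs a test for base cases. CRUSTACEAN replaces these hints with a search over the depths at which the positive examples reach the base clause.

Aha et al. proved this search complete, and found it accurate on randomly selected examples of depth at most four. They also observed that additional examples reduce its number of outputs. They left open whether further constraints could control its exponential running time.

We let the bound $n$ on list length grow, keep the alphabet fixed, and prove the following claims. Throughout, $\varepsilon>0$ is an arbitrary constant.

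1. **Completeness is expensive even for *member*.** With high probability, the number of least general programs is superpolynomial whenever the number $p$ of random positive examples tends to infinity and is at most $n^{1-\varepsilon}$. We determine its logarithm to within a factor $1+o(1)$ (Theorem 1).
2. **Small training sets contain enough information.** For programs that scan a list for a pattern with wildcards and at least $4\log_q n$ letters, a search over depths needs $O(\log n)$ random positive examples. A polynomial-time method needs $O(n\log n)$ (Theorem 2).
3. **Fast learners need nearly linearly many examples.** Under the partite hypergraph planted clique conjecture, $n^{1-\varepsilon}$ positive examples of these programs give no polynomial-time learner a constant advantage. This holds even if it knows the recursive clause, draws negative examples freely, and outputs an arbitrary circuit (Theorem 3).
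4. **With $O(\log n)$ examples, the search time $n^{O(\log n)}$ is optimal** up to the constant in the exponent, unless ordinary planted cliques at density $1/q$ can be detected in time $V^{o(\log V)}$ in $V$-vertex graphs (Theorem 4).

Cohen's (1995) lower bounds for two-clause programs allow an adversary to choose the example distribution. Here the distribution is fixed and uses uniformly random letters.

Section 2 counts the outputs of complete algorithms. Section 3 treats arbitrary learners. Section 4 discusses related work, and Section 5 concludes.

## 2 THE COST OF COMPLETENESS

### 2.1 DESCRIPTION

The class SR of Aha et al. consists of the programs $LP=(BC,RC)$ with

$$BC = r(a_1,\dots,a_h). \qquad RC = r(b_1,\dots,b_h)\leftarrow r(c_1,\dots,c_h).$$

Here each $c_i$ is a subterm of $b_i$, and at least one is a proper subterm.

Let $P$ and $N$ be finite sets of positive and negative examples. Following their output conditions, we say that $LP\in$ SR *fits* if it implies every atom of $P$, it implies no atom of $N$, and some atom of $P$ is not an instance of $BC$. A fitting program is *least general* if every fitting program that it implies is equivalent to it.

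Let $\mathrm{Out}(P,N)$ be the number of least general programs, up to logical equivalence. A *complete* algorithm outputs a representative of each.

Fix an alphabet of $q\ge2$ letters. A random positive example $\mathit{member}(c,x)$ is drawn as follows. The length of $x$ is uniform on $\{1,\dots,n\}$, its letters are independent and uniform, and the *key* $c$ is copied from a uniformly chosen position of $x$. This is the generator of Aha et al., who used $q=26$ and $n=4$. A negative example is any false ground atom of *member*.

"With high probability" means with probability $1-o(1)$ as $n\to\infty$.

### 2.2 CONSTRAINTS ON LEAST GENERAL PROGRAMS

A *pattern* is a word $v_1\dots v_L$ of letters and variables. It is *common* if every list in $P$ contains an instance of it as a contiguous block. The next lemma adapts the completeness argument of Aha et al., which uses the least general generalization (lgg) of Plotkin (1970).

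**Lemma 1.** *Let $P$ consist of $p$ positive examples of member with lists of at most $n$ letters. Let $C$ be the number of common patterns, up to renaming of variables. Then:*

1. *Every fitting program implies a least general one.*
2. $\mathrm{Out}(P,N)\le 2n(n+1)^p$.
3. $\mathrm{Out}(P,N)=O(n^2C)$.

**Proof of Lemma 1:**
Let $LP=(BC,RC)$ fit. For each argument, fix a position at which $c_i$ occurs in $b_i$, and call the pair of positions $\pi$. Write $e\pi$ for the atom obtained from $e$ by taking the subterms at these positions, so that $RC$ is $H\leftarrow H\pi$. A ground atom $e$ follows from $LP$ exactly when, for some $d\ge0$, the atoms $e,\dots,e\pi^{d-1}$ are instances of $H$ and $e\pi^d$ is an instance of $BC$.

Some positive example is an instance of $H$. Hence $\pi$ leaves the key unchanged and selects a non-root position of a list. There are at most $2n$ such $\pi$.

For the $i$th example $e_i$, let $d_i\le n$ be the least $d$ for which $e_i\pi^d$ is an instance of $BC$. Not all $d_i$ are zero. Put

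$$H^*=\mathrm{lgg}\{e_i\pi^t: 1\le i\le p,\ t<d_i\},\qquad BC^*=\mathrm{lgg}\{e_i\pi^{d_i}:1\le i\le p\},$$

and let $RC^*$ be $H^*\leftarrow H^*\pi$. Then $RC^*$ and $BC^*$ are instances of $RC$ and $BC$. Both $(BC^*,RC^*)$ and $(BC,RC^*)$ therefore fit and are implied by $LP$. If $LP$ is least general, it is equivalent to both.

The program $(BC^*,RC^*)$ depends only on $\pi$ and the $d_i$, which proves part 2. Among the finitely many programs of this form implied by $LP$, choose one that is minimal under implication. It is least general, because any fitting program that it implies in turn implies a program of this form. This proves part 1.

The program $(BC,RC^*)$ depends only on $\pi$ and $BC$. There are $O(1)$ possible base clauses whose second argument is a variable or a constant. Every other one has the form

$$\mathit{member}(A,[v_1,\dots,v_L\mid T]),\tag{1}$$

where $v$ is common, $A$ is a letter or a variable, and $T$ is $[\,]$ or a variable occurring nowhere else. Each $v$ gives $O(n)$ such clauses, which proves part 3. ■

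### 2.3 COUNTING THEOREM

**Theorem 1.** *Fix $q\ge2$ and $\varepsilon>0$. Let $P$ consist of $p$ independent random positive examples of member, where $p\to\infty$ and $p\le n^{1-\varepsilon}$. Put $\lambda=\log_q(n/p)$. With high probability, simultaneously for all finite sets $N$ of negative examples,*

$$\log_q \mathrm{Out}(P,N)=(1+o(1))\,\lambda\,\min(p,2\lambda).$$

**Proof of Theorem 1:**
We first control the list lengths and prove the upper bound. For the lower bound, we construct many fitting programs and show that few of them can imply the same least general program.

*Lengths.* Note that $\lambda=\Theta(\log n)$. Put $\mu=\lambda+3\log_q\ln n$ and $g=\lceil2\mu\rceil$. Let $m$ be the shortest list length. A union bound gives $m\ge n/(p\ln n)$ with high probability.

With high probability, the $\min(p,g)$ shortest lists also have length at most $q^\mu/2$. This is immediate if $q^\mu/2\ge n$. Otherwise, the number of such lists is binomial with mean at least $(\ln^3 n)/3$, whereas $g=O(\log n)$.

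Condition on lengths with these two properties. Then $\log_q m=(1+o(1))\lambda$, and all letters of the lists remain independent and uniform.

*Upper bound.* If $p<g$, then $\log_q n=(1+o(1))\lambda$ and $p\le(1+o(1))\min(p,2\lambda)$. Part 2 of Lemma 1 gives the bound.

Suppose $p\ge g$. Define the *rank* of a pattern as its length minus its number of distinct variables. A uniform word of the same length is an instance of a rank $r$ pattern with probability $q^{-r}$.

A pattern of given length at most $m$ and rank $r$ is determined by listing the $r$ positions that are not first occurrences of variables, each with a letter or an earlier position. There are thus at most $(m(m+q))^r\le q^{2\mu r}$ such patterns. Considering only the $g$ shortest lists, the expected number of them that are common is at most

$$q^{2\mu r}\min(1,q^{\mu-r})^g\le q^{2\mu^2}.$$

Sum over lengths and ranks and apply Markov's inequality. With high probability $C\le n^3q^{2\mu^2}$, and part 3 of Lemma 1 gives the bound.

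*Many programs imply every positive example.* Put

$$L=\lfloor m/2\rfloor,\qquad \kappa=\lfloor\log_q(L/\ln^5n)\rfloor=(1+o(1))\lambda.$$

Let $\mathcal F$ be the family of all sets of $\kappa$ disjoint pairs from $\{2,\dots,L\}$. For large $n$,

$$(m^2/16)^\kappa/\kappa!\ \le\ |\mathcal F|\ \le\ n^{2\kappa}=e^{O(\ln^2 n)}.$$

For $G\in\mathcal F$, let $LP_G$ be the program

$$\mathit{member}(A,[A,U_2,\dots,U_L\mid T]).\qquad \mathit{member}(A,[X\mid T])\leftarrow \mathit{member}(A,T).$$

The $U_i$ are new variables, distinct except that $U_i=U_j$ when $\{i,j\}\in G$. This program is implied by the usual definition of *member*, so it implies no negative example.

Fix $G$ and one positive example. Let $S$ consist of position 1 and the $2\kappa$ positions paired by $G$. We can greedily choose at least $L/|S|^2$ shifts $t\in\{0,\dots,L-1\}$ whose sets $S+t$ are pairwise disjoint, since each choice excludes at most $|S|^2$ shifts.

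If the key were uniform and independent of the list, then the base clause would match at these shifts independently, each time with probability $q^{-\kappa-1}$. The true probability of any key and list is at most $q$ times their probability under that independent law. Therefore $LP_G$ fails to imply the example with probability at most

$$q\exp\!\big(-Lq^{-\kappa-1}/(2\kappa+1)^2\big)=e^{-\Omega(\ln^3n)}.$$

By a union bound, with high probability every $LP_G$ implies all of $P$.

*Common patterns have few equal pairs.* Put $p'=\min(p,\lfloor2\log_qm\rfloor)$, $Q=q^{p'}\le m^2$, and $z=\ln^3n$. An *alignment* chooses a starting offset in each of the first $p'$ lists. Read columns from these offsets until $m$ have been read or a list ends. For a fixed alignment, the columns are independent and uniform on a set of size $Q$.

We use the following form of Chernoff's bound. If each of at most $m$ events has probability at most $a/m$ given the outcomes of its predecessors, then at least $6a+z$ of them occur with probability at most $2^{-z}$.

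There are $e^{O(\ln^2n)}$ alignments. So with high probability, in every alignment, each value occurs in at most $6m/Q+z$ columns, and at most $6m^2/Q+z$ columns repeat an earlier column. The number of pairs of equal columns is then at most

$$E=\min(m,\ 6m^2/Q+z)\,(6m/Q+z).$$

If $Q\le m/z$, then $E\le7m^2/Q$. In all cases $E\le49z^2m^2/Q$. Since $Q\to\infty$ and $m/z=n^{\Omega(1)}$, these two estimates give

$$m^2/(16E)\ge Q^{1-o(1)}.$$

Aligning the occurrences of a common pattern $v$ shows that it has at most $E$ pairs $i<j$ with $v_i=v_j$.

*Lower bound.* A program $LP_G$ can now fail to fit only if every positive example is an instance of its base clause. In that case, $G$ consists of pairs of equal columns in the alignment with all offsets zero. At most $E^\kappa/\kappa!$ sets $G$ are of this kind. By Lemma 1, every remaining $LP_G$ implies a least general program.

Fix a least general program $(BC,RC)$, and suppose $LP_G$ implies it. Replace the variables of $BC$ by distinct new constants. The resulting ground atom follows from $LP_G$. Hence $BC$ has the form (1), and for some $0\le t<m$ we have $v_{t+i}=v_{t+j}$ for all $\{i,j\}\in G$. Since $v$ is common, this holds for at most $mE^\kappa/\kappa!$ sets $G$. Consequently,

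$$\mathrm{Out}(P,N)\ \ge\ \frac{(m^2/(16E))^\kappa-1}{m}\ \ge\ q^{(1-o(1))\kappa p'}.$$

The last step uses $p'\to\infty$. Finally, $\kappa p'=(1+o(1))\lambda\min(p,2\lambda)$. None of the events used depends on $N$. ■

The number of least general programs thus rises before it falls. It is $n^{(1+o(1))p}$ until $p$ reaches about $2\log_qn$. For $p=n^\alpha$ with $0<\alpha<1$, it is still $n^{(2(1-\alpha)^2+o(1))\log_qn}$. Negative examples do not change either leading exponent.

The decline that Aha et al. measured on short lists (their Hypothesis 5) therefore does not extend to long ones. In the range of Theorem 1, no search constraint that preserves completeness can give polynomial running time.

## 3 THE COST OF ACCURACY

A learner could escape Theorem 1 by returning one accurate classifier. We now consider targets for which this appears to be hard as well.

### 3.1 TARGET RELATIONS

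In this section, a pattern $w=w_1\dots w_L$ consists of letters and *wildcards*, which are variables occurring once. Its *scan program* is the member of SR given by

$$r([w_1,\dots,w_L\mid T]).\qquad r([X\mid T])\leftarrow r(T).$$

Let $\mathcal C_n$ contain the scan programs whose pattern has length $L\le n/2$ and has letters in $k\ge4\log_qn$ positions.

Examples are generated in the same manner as for *member*. First a length $\ell$ is drawn uniformly from $\{L,\dots,n\}$.

- For a positive example, the letters of $w$ are written at a uniform offset in $\{0,\dots,\ell-L\}$. All other letters are independent and uniform.
- A negative example is uniform among the lists of length $\ell$ outside the relation.

A uniform list belongs to the relation with probability at most $nq^{-k}$. It is therefore within total variation distance $nq^{-k}$ of a negative example of the same length.

As in Aha et al., *accuracy* is measured on test examples that are positive or negative with equal probability. A learner receives $n$ and $p$ positive examples, may draw as many negative examples as its running time permits, and outputs a Boolean circuit. It has *advantage* $\gamma$ if, for all large $n$ and every target in $\mathcal C_n$, its expected accuracy is at least $1/2+\gamma$. Our lower bounds also hold if it is told $L$ and $k$.

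### 3.2 UPPER BOUNDS

**Theorem 2.** *Fix $q\ge2$ and $\delta>0$. For every target in $\mathcal C_n$, each of the following holds with high probability, without negative examples.*

1. *From $O(\log n)$ positive examples, a search taking time $n^{O(\log n)}$ finds a scan program of accuracy at least $1-\delta$.*
2. *From $O(n\log n)$ positive examples, a polynomial-time algorithm finds the target exactly.*

**Proof of Theorem 2:**
For part 1, try all alignments of the $p$ lists. For each, form the pattern with a letter wherever all lists agree and a wildcard elsewhere. Choose a pattern with the most letters, remove its leading and trailing wildcards, and call the result $u$. Write $|u|$ for its number of letters. The true offsets form one alignment, so $|u|\ge k$. Thus $u$ occurs in a negative example with probability $o(1)$.

Now fix any such trimmed pattern $u$ of length at most $n$ with $|u|\ge k$. Let $f(u)$ be the probability that it occurs in a positive example. For a translation $\tau$ of $u$ relative to $w$, call a letter *shared* if both patterns have it in the same place. Let $J(\tau)$ count the unshared letters of $u$, and put $j=\min_\tau J(\tau)$. Since $|u|\ge k$, at most $J(\tau)$ letters of $w$ are unshared.

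Up to translation, $u$ arises from $w$ by deleting at most $j$ letters and adding $j$ letters at positions in $[-n,2n]$. So for large $n$, at most $n^{3j}$ patterns have a given value of $j$.

If $J(\tau)=J<|u|$, then the leftmost shared letter is among the first $J+1$ letters of each pattern. Its ranks in the two patterns determine $\tau$. At most $(J+1)^2$ translations therefore have this value. Given the length and offset of an example, at most $n$ translations fit in the list, and translation $\tau$ matches with probability at most $q^{-J(\tau)}$. Hence

$$f(u)\le nq^{-|u|}+\sum_{J\ge j}(J+1)^2q^{-J}.$$

The first term is at most $q^{-3|u|/4}\le q^{-3j/4}$. It follows that $f(u)\le q^{-j/2}$ whenever $j$ exceeds a constant $j_0$.

If $f(u)<1-\delta$, then $j\ge1$ and $f(u)\le e^{-cj}$, where $c=\min(\delta/j_0,(\ln q)/2)$. Take $p=\lceil(4/c)\ln n\rceil$. The probability that any such $u$ occurs in all $p$ examples is at most

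$$\sum_{j\ge1}n^{3j}e^{-cjp}=o(1).$$

This proves part 1.

For part 2, draw $\lceil10\,n\ln n\rceil$ examples. With high probability, at least $2\log_qn+1$ have length exactly $L$. These are the shortest examples, and all have offset zero. Output the pattern on which they agree. Each wildcard column is constant with probability at most $n^{-2}$, so with high probability this pattern is $w$. ■

The last argument also shows that $O(\log n)$ examples would suffice in polynomial time if their offsets were supplied. The gap established next is due entirely to not knowing where the recursion ends.

### 3.3 ASSUMPTIONS

Both problems below have a size parameter $B$, a fixed density $\rho$, and a fixed rational $\beta\in(0,1)$. A randomized test *solves* a problem if its error probability tends to zero under both the null and the planted distribution as $B\to\infty$.

**Partite hypergraph planted clique.** There are $\lceil B^\beta\rceil$ known parts of $B$ vertices each. Under the null distribution, each set of $s$ vertices is an edge independently with probability $\rho$. The planted distribution then chooses one uniform vertex from each part and makes every $s$-set of chosen vertices an edge.

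We write $\mathrm{HPC}(s,\rho)$ for the assumption that no polynomial-time test solves this problem for any $\beta<1$. The condition $\beta<1$ keeps the clique below the square root of the number of vertices. Conjecture 2.3 of Brennan and Bresler (2020, arXiv version) implies $\mathrm{HPC}(s,1/2)$ for every $s\ge2$.

**Ordinary planted clique.** The null distribution is a random graph of density $\rho$ on $V=\lceil B^{1+\beta}\rceil$ vertices. The planted distribution chooses each vertex independently with probability $1/B$ and joins all chosen vertices.

The planted clique conjecture says that no polynomial-time test solves this problem. Hirahara and Shimizu (2024) relate this binomial formulation to the other usual ones at density $1/2$. The fastest known algorithms take time $V^{\Theta(\log V)}$, and Manurangsi, Rubinstein, and Schramm (2021) study the hypothesis that this is optimal.

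### 3.4 LOWER BOUNDS

**Theorem 3.** *Fix $q\ge2$, $s\ge2$, $\gamma>0$, and $0<\alpha<(s-1)/(s+1)$. Assume either $\mathrm{HPC}(s,1/q)$ or $\mathrm{HPC}(s+1,1/2)$. Then no polynomial-time learner has advantage $\gamma$ on $\mathcal C_n$ from at most $n^\alpha$ positive examples.*

*In particular, if $\mathrm{HPC}(s,1/2)$ holds for every $s$, then the conclusion holds for every alphabet size $q\ge2$ and every $\alpha<1$.*

The generator creates two difficulties. Its offsets are uniform, so possible occurrences of the pattern overlap. Its lengths also vary: among $n^{1-\varepsilon}$ examples, the shortest has only about $n^\varepsilon$ possible offsets. We must hide the same pattern in lists of all these lengths at once. Lemma 2 handles the first difficulty, and slices of one hypergraph in several dimensions handle the second.

**Table 1:** Embed writes several rows into one list

```
Given: rows 0,...,r-1, each a word of L letters
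       a length l such that W = l-L+1 is at least rL

Embed(rows, l)
 1. Draw u uniformly from {0,...,W-1}
 2. Write row i at offset (u + iL) mod W, for every i
 3. Fill the other positions with independent uniform letters
 4. Output: the resulting list of length l
```

**Lemma 2.** *If all row entries are independent and uniform, then Embed outputs a uniform list. If one fixed row carries the letters of $w$ and all other entries are independent and uniform, then its output has exactly the distribution of a positive example of length $\ell$.*

**Proof of Lemma 2:**
The offsets of rows $i\ne i'$ differ in absolute value by $|i-i'|L$ or by $W-|i-i'|L$. Both are at least $L$, so the rows do not overlap. The offset of any fixed row is uniform on $\{0,\dots,\ell-L\}$. Given $u$, all letters not prescribed by $w$ are independent and uniform. ■

**Proof of Theorem 3:**
Suppose such a learner exists. We first solve the $s$-uniform problem at density $1/q$. Choose a rational $\eta\in(0,1)$ with $\alpha(s+1)\le s-1-\eta$, and set

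$$n=B^{s+1},\qquad k=R=\lceil\ln^2n\rceil,\qquad L=kB,\qquad K=\lceil B^{1-\eta/(2s)}\rceil.$$

The learner uses $p\le B^{s-1-\eta}$ positive examples. Reserve the following disjoint collections of parts:

- $k$ *column parts*, whose $L$ vertices we number $1,\dots,L$;
- $s-2$ *anchor parts*;
- for each of $R$ trials, $s-1$ families of $K$ *row parts* each.

With $\beta=1-\eta/(4s)$, there are enough parts for all large $B$. The test enumerates all $B^{s-2}$ ways of choosing one *anchor* vertex from each anchor part. For each choice it runs the $R$ trials described below.

*Assigning lengths.* A trial draws $p+1$ independent lengths from $\{L,\dots,n\}$. The *level* of a length $\ell$ is the largest $j\in\{1,\dots,s-1\}$ with $\ell-L+1\ge LB^j$, or zero if there is no such $j$. The trial aborts, with score zero, if some length has level zero or if more than $K^j$ lengths have level $j$ for some $j\ge1$.

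For $j<s-1$, a length has level $j$ with probability at most $2kB^{j+1-s}$. For every $j$, including $s-1$, the expected number of lengths at level $j$ is therefore at most $4kB^{j-\eta}$. Since $K^j\ge B^{j-\eta/2}$, Markov's inequality shows that the trial aborts with probability $o(1)$.

*Building lists.* Assign to each length of level $j$ its own tuple of parts $(V_1,\dots,V_j)$, with $V_i$ from the trial's $i$th family. There are $K^j$ tuples available.

Form one row for each $(v_1,\dots,v_j)\in V_1\times\dots\times V_j$. Its entry in column $y$ is determined by the $s$-set consisting of $v_1,\dots,v_j$, the column vertex $y$, and the first $s-1-j$ anchors. If this set is an edge, the entry is a fixed letter $a$. Otherwise it is uniform among the other $q-1$ letters.

Apply Embed to these $B^j$ rows, which the definition of level permits. For a fixed choice of anchors, no $s$-set is used twice, either within a trial or across trials.

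*Scoring.* Give the first $p$ lists to the learner. Answer its requests for negative examples with fresh uniform lists, with lengths uniform on $\{L,\dots,n\}$. Let $h$ be its classifier, taken to be constant if the learner fails to return one within its time bound. Let $x$ be the remaining list, and let $x'$ be a fresh uniform list of the same length. The trial's score is $h(x)-h(x')$.

The test answers "planted" if the mean of the $R$ scores is at least $\gamma$ for some choice of anchors. It runs in polynomial time.

*Null distribution.* Fix the anchors. Every row entry is independent and uniform. Given the lengths and $h$, both $x$ and $x'$ are uniform, so each score has mean zero. The scores are independent and lie in $[-1,1]$. By Hoeffding's inequality and a union bound, the test errs with probability at most $B^{s-2}e^{-\gamma^2R/2}=o(1)$.

*Planted distribution.* Condition on the clique, and consider the choice in which all anchors belong to it. Let $w$ have the letter $a$ in the $k$ columns that are clique vertices, and wildcards elsewhere. For large $B$, its scan program is in $\mathcal C_n$.

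In each list, exactly one row corresponds to a tuple of clique vertices. That row carries the letters of $w$, and every other entry is independent and uniform. By Lemma 2, given the lengths, the lists are independent positive examples of $w$. Different lists may share parts, but their offsets are independent because Embed draws a fresh $u$ for each.

The simulated negative examples and $x'$ can be coupled with true negative examples, except with probability $n^{O(1)}q^{-k}=o(1)$. Allowing also for aborts, each score has mean at least $2\gamma-o(1)$. The scores are independent given the clique, so their mean exceeds $\gamma$ with high probability. This contradicts $\mathrm{HPC}(s,1/q)$.

*Density one half.* Now suppose the input is $(s+1)$-uniform with density $1/2$. Reserve $b=\lceil\log_2q\rceil$ more parts, and also enumerate one vertex $z_i$ from each. Declare an $s$-set $f$ of the remaining vertices to be an edge if $f\cup\{z_i\}$ is an edge for every $i$. Under the null distribution, these events are independent with probability $2^{-b}\le1/q$. Add each missing edge independently, with the probability that raises the density to $1/q$.

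For every choice of the $z_i$, this maps the null distribution to the $s$-uniform null distribution. When all $z_i$ lie in the clique, it maps the planted distribution to the $s$-uniform planted distribution. The enumeration multiplies the running time and the null error by $B^b$. The time remains polynomial and the error remains $o(1)$, contradicting $\mathrm{HPC}(s+1,1/2)$. ■

For logarithmically many examples, we can find suitable parts by trial and error, so the ordinary conjecture suffices.

**Theorem 4.** *Fix $q\ge2$, $\gamma>0$, and $\beta\in(0,1)$. Suppose a learner has advantage $\gamma$ on $\mathcal C_n$ from $p=O(\log n)$ positive examples in time $t(n)$, where $t$ is time-constructible and $n\le t(n)\le n^{O(\log n)}$. Then ordinary planted clique at density $1/q$ can be solved in time $t(B^3)^{O(1)}$.*

**Proof of Theorem 4:**
Necessarily $\gamma\le1/2$. Put

$$n=B^3,\qquad k=\lceil4\log_qt(n)\rceil,\qquad L=kB,\qquad R=\lceil\ln^3n\rceil.$$

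Set aside $\lceil\ln n\rceil$ disjoint *pools* of vertices. Each pool consists of $\lceil B^{\beta/2}\rceil$ *parts* of size $B$ and $R$ *groups* of size $\lfloor\gamma B\rfloor$, all disjoint.

In each pool, make $n4^{p+k}=t(n)^{O(1)}$ attempts. An attempt chooses $p+k$ distinct parts at random and uses $k$ of them as column parts. From each of the others it builds one list of random length, with one row per vertex, as in the case $s=2$ of Theorem 3. It then runs the learner, with uniform lists as negative examples, to obtain $h$. If some length is too short for Embed, it takes $h$ to be constant. This happens with probability $O(pk/B)=o(1)$.

To evaluate $h$, build a list $x$ from each group in the same way, using the same columns. Score it by $h(x)-h(x')$ as before, or by zero if its length is too short. Answer "planted" if some attempt has mean score at least $\gamma^2/20$.

Under the null distribution, an attempt's scores are independent with mean zero, given $h$. There are $e^{O(\ln^2n)}$ attempts, and each passes with probability $e^{-\Omega(\ln^3n)}$. The error is therefore $o(1)$.

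Under the planted distribution, call a part *good* if it contains exactly one clique vertex. Parts are good independently, with probability at least $1/e$. With high probability, at least a third of a given pool's parts are good. Each attempt then chooses only good parts with probability at least $4^{-(p+k)}$, so with high probability some attempt does.

Consider the first such attempt. Its selection depends only on the chosen parts and on which vertices of the parts belong to the clique. Its training data are therefore within total variation distance $o(1)$ of true examples of a target in $\mathcal C_n$. Here we use Lemma 2 and $t(n)\,nq^{-k}=o(1)$.

Put $\Delta=2\,\mathrm{accuracy}(h)-1$. Then $\Delta\le1$ and its expectation is at least $2\gamma-o(1)$. Hence $\Delta\ge\gamma$ with probability at least $\gamma-o(1)$.

Condition on the target and on such an $h$. The group scores are independent, and there are three cases for a group.

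- It has no clique vertex, and its expected score is zero.
- It has exactly one, which occurs with probability $\gamma e^{-\gamma}+o(1)$. Its expected score is then at least $\gamma-o(1)$.
- It has several, which occurs with probability at most $\gamma^2/2$. Its score is at least $-1$.

Each expected score is thus at least $\gamma^2(e^{-1/2}-1/2)-o(1)$, which exceeds $\gamma^2/10$ for large $B$. The attempt then passes with high probability. So each pool succeeds with probability at least $\gamma-o(1)$. The pools are independent, and with high probability one of them succeeds. ■

A polynomial-time learner in Theorem 4 would refute the planted clique conjecture at density $1/q$. A learner taking time $n^{o(\log n)}$ would give a test taking time $V^{o(\log V)}$. For $q=2$, the density is the standard one.

## 4 RELATED WORK

Aha et al. (1994) supplied the class SR, the completeness requirement, and the generator for *member*. Their completeness proof underlies Lemma 1, and their search over depths underlies the first algorithm of Theorem 2.

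Cohen (1995) showed that, without a base-case oracle, certain function-free programs with one base clause and one linear recursive clause are as hard to predict as DNF. That result is distribution-free and concerns any polynomial number of examples. Attias, Reyzin, Srebro, and Vardi (2025) prove conditional hardness under the uniform distribution for the much larger class of regular expressions. Our targets are learnable in polynomial time under their distribution. Theorems 2 and 3 determine, under the stated conjecture, the exponent of the number of positive examples this requires.

Haussler (1988) showed that the boundary of a version space can be exponentially large in the worst case. Pisanti, Crochemore, Grossi, and Sagot (2005) proved worst-case lower bounds for bases of motifs with wildcards. The closest average-case result that we know is Sakurai's (2021) superpolynomial lower bound on the expected number of concepts in a random formal context. Theorem 1 concerns recursive programs ordered by implication, holds with high probability, and gives the leading constant of the exponent.

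Decatur, Goldreich, and Ron (1999) exhibited concept classes for which efficient learners need more examples than unrestricted ones. Later separations include those of Daniely, Linial, and Shalev-Shwartz (2013) and Blanc, Koch, Strassle, and Tan (2025). Berthet and Rigollet (2013) used planted clique to establish such a gap for sparse principal components.

Feldman, Grigorescu, Reyzin, Vempala, and Xiao (2017) treated the rows of a planted biclique matrix as samples. Brennan and Bresler (2020) formulated the partite hypergraph conjecture and used unfoldings of its adjacency tensor into matrices. We use both ideas. Our reduction adds the exact embedding at uniform offsets, and the use of slices of every dimension with one shared set of columns. Together these reproduce the generator's whole range of lengths.

## 5 CONCLUSION

We determined the asymptotic exponent of the number of least general programs that fit $p$ random examples of *member*, for $p\to\infty$ with $p\le n^{1-\varepsilon}$. In this range, every complete algorithm needs superpolynomial time with high probability.

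Under the partite hypergraph planted clique conjecture, giving up completeness does not make small training sets tractable for SR. Scan programs can be learned from $O(\log n)$ positive examples by searching over depths, but not from $n^{1-\varepsilon}$ in polynomial time. Up to that exponent, a fast learner can do no better than wait for instances of the base clause to appear by chance.

These results are asymptotic and do not conflict with the measurements of Aha et al. on lists of length at most four. We leave open whether the ordinary planted clique conjecture implies the full $n^{1-\varepsilon}$ bound, and how the output counts behave for their other nine relations.

## References

Aha, D. W., Lapointe, S., Ling, C. X., & Matwin, S. (1994). Learning recursive relations with randomly selected small training sets. In *Proceedings of the Eleventh International Conference on Machine Learning*.

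Attias, I., Reyzin, L., Srebro, N., & Vardi, G. (2025). On the hardness of learning regular expressions. arXiv:2510.04834.

Berthet, Q., & Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Proceedings of the 26th Conference on Learning Theory*.

Blanc, G., Koch, C., Strassle, C., & Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Brennan, M., & Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *Proceedings of the 33rd Conference on Learning Theory* (pp. 648–847). arXiv:2005.08099.

Cohen, W. W. (1993). Pac-learning a restricted class of recursive logic programs. In *Proceedings of the Eleventh National Conference on Artificial Intelligence* (pp. 86–92).

Cohen, W. W. (1995). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research, 2*, 541–573.

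Daniely, A., Linial, N., & Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *Advances in Neural Information Processing Systems 26*.

Decatur, S. E., Goldreich, O., & Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing, 29*(3).

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM, 64*(2).

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence, 36*, 177–221.

Hirahara, S., & Shimizu, N. (2024). Planted clique conjectures are equivalent. In *Proceedings of the 56th ACM Symposium on Theory of Computing*. ECCC TR24-058.

Lapointe, S., & Matwin, S. (1992). Sub-unification: A tool for efficient induction of recursive programs. In *Proceedings of the Ninth International Conference on Machine Learning* (pp. 273–281).

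Manurangsi, P., Rubinstein, A., & Schramm, T. (2021). The strongish planted clique hypothesis and its consequences. In *Proceedings of the 12th Innovations in Theoretical Computer Science Conference*.

Pisanti, N., Crochemore, M., Grossi, R., & Sagot, M.-F. (2005). Bases of motifs for generating repeated patterns with wild cards. *IEEE/ACM Transactions on Computational Biology and Bioinformatics, 2*(1).

Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence, 5*, 153–163.

Sakurai, T. (2021). On formal concepts of random formal contexts. *Information Sciences, 578*.
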